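\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\cH}{\mathcal H}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\lambda}
\newcommand{\om}{\omega}
\newcommand{\wh}{\widehat}

\title{Prediction from functional principal components of a continuous record: a Szeg\H{o}--Krein formula for the loss}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A stationary process in continuous time is cut into daily curves, and the next curve is predicted from $d$ functional principal component scores. We determine the loss relative to the functional best linear predictor. It is governed by
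$\tau_d=\pi^{-2}\sum_{l\ge d}l^{-1}\log(\la_l/\la_{l+1})$,
where the $\la_l$ are the eigenvalues of the covariance operator. Thus fast eigenvalue decay makes the predictor converge slowly. For regular spectral densities, up to the threshold of determinism, the scores of one day are asymptotically worth exactly as much as that day's curve with a piece of length $\tau_d$ removed at each end. For an arbitrary spectral measure with rapidly decaying eigenvalues we prove a matching lower bound in the Ces\`aro sense. For polynomial and stretched exponential decay, any fixed number of further days leaves the order of the loss unchanged.
\end{abstract}

\section{Introduction}

Functional time series often come from a single record in continuous time that is cut into days. The highway velocities studied by Klepsch, Kl\"uppelberg and Wei \cite{KKW} are a typical example. The standard prediction method was proposed by Aue, Norinho and H\"ormann \cite{ANH} and extended to functional ARMA processes in \cite{KKW}. Each curve is replaced by its first $d$ functional principal component (FPC) scores, the score vector is predicted, and the result is turned back into a curve. The basic theoretical question is how much is lost, compared with the functional best linear predictor of Bosq \cite{Bosq14}.

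In \cite{ANH}, in \cite[Section 4.3]{KKW} and in \cite{KK} the loss is bounded by tail sums involving the eigenvalues $\la_1\ge\la_2\ge\dots$ of the covariance operator. These bounds rest on bounded prediction or autoregression operators. They support the practice of choosing $d$ by the cumulative percentage of variance (CPV). In the same spirit, Mas and Roche \cite{MR} obtain minimax rates for functional autoregressions which improve when the eigenvalues decay faster. Seo \cite{Seo} proves that predictors based on dimension reduction approach the minimal error under mild conditions. It is known from Kargin and Onatski \cite{KO} and from H\"ormann, Kidzi\'nski and Hallin \cite{HKH} that FPCs need not be the best reduction for dependent data.

In this paper we compute the loss for a stationary continuous record. It depends on the eigenvalues through
\begin{equation}\label{tau}
\tau_d=\frac1{\pi^2}\sum_{l\ge d}\frac1l\log\frac{\la_l}{\la_{l+1}},
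\end{equation}
a quantity which is larger when they decay faster. Let $\gamma_d$ be the loss when tomorrow's curve is predicted from today's scores. We prove the following.
\begin{itemize}
\item For regular spectral densities, $\gamma_d\sim\kappa\tau_d$. Here $\kappa>0$ is the rate at which the optimal error grows when both ends of the observed day are cut off (Theorem~\ref{exact}). For example, eigenvalues of size $e^{-\sqrt d}$ give a loss of order $d^{-1/2}$, and eigenvalues of size $e^{-d/\log^2d}$ give a loss of order $1/\log d$. The convergence can be arbitrarily slow.
\item No assumption on the spectral measure is needed for the lower bound. For every infinitely smooth stationary record,
\[
\gamma_1+\dots+\gamma_d\ge\big(e_1/\pi^2-o(1)\big)\log(1/\la_d),
\]
where $e_1$ is the optimal error at a lead time of one day. If the eigenvalues are rapidly varying, then $\gamma_d\ge e_1\tau_d$ asymptotically in the Ces\`aro sense (Theorem~\ref{universal}).
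\end{itemize}
There is no conflict with \cite{KKW}. We show that the functional best linear predictor of a non-deterministic stationary record is never a bounded operator. For the Ornstein--Uhlenbeck process this is familiar, and Bosq \cite{Bosq00} adds a point mass at the end of the day to repair it.

The sum \eqref{tau} is a tail of the logarithmic integral in the Szeg\H{o}--Krein criterion for non-determinism, see Dym and McKean \cite{DM}. We reach it by comparing FPC truncation with observation in small white noise. For this we use the Wiener--Hopf solution of the filtering problem, as in Yovits and Jackson \cite{YJ}, and identities of Bellman \cite{Bell} and Duncan \cite{Dun}. Our localization argument is modelled on the IMS formula \cite{CFKS}. The eigenvalue asymptotics in Lemma~\ref{eigen} are essentially due to Widom \cite{Wid}. The closest results on boundary effects that we know concern power laws: Chigansky and Kleptsyna \cite{CK} find the boundary values and means of the eigenfunctions of fractional Brownian motion, and Afterman et al.\ \cite{ACKM} find small noise limits of filtering errors in fractional models. Our main interest is in decay faster than every power.

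Section~\ref{s2} fixes the setting. Section~\ref{s3} treats arbitrary stationary records, and Section~\ref{s4} contains the exact asymptotics. Section~\ref{s5} gives examples and consequences for the choice of $d$.

\section{Methodology}\label{s2}

Let $(\xi(t))_{t\in\R}$ be real, centred, weakly stationary and mean square continuous, with covariance function $r$. The curves
\[
X_k(t)=\xi(k-1+t),\qquad t\in[0,1],\ k\in\mathbb Z,
\]
form a stationary sequence in $H=L^2([0,1])$. Its covariance operator $C_X$ has kernel $r(s-t)$. We assume that $C_X$ has infinitely many positive eigenvalues $\la_1\ge\la_2\ge\dots$, and we denote the corresponding orthonormal eigenfunctions by $\nu_l$. As in \cite[Section 4]{KKW}, all second order quantities are taken as known.

We write $\|Z\|_P^2=EZ^2$ for a random variable $Z$, and $\|v\|$ for the $L^2$ norm of a function $v$. Further, $\xi(v)=\int v(t)\xi(t)\,dt$ and $\langle\om\rangle=(1+\om^2)^{1/2}$. For a closed interval $I$, let $\cH_I$ be the closed linear span of $\{\xi(t):t\in I\}$. The variables $\xi(v)$ with $v\in L^2(I)$ are dense in $\cH_I$.

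We shift time so that the observed curves $X_1,\dots,X_n$ cover $[-n,0]$. Then $X_{n+h}$ covers $[h-1,h]$. Let $Y_t$ be the orthogonal projection of $\xi(t)$ on $\cH_{[-n,0]}$. The functional best linear predictor of $X_{n+h}$ is the curve $(Y_t)_{h-1\le t\le h}$. We set
\[
\sigma^2_{n,h}=\int_{h-1}^h\|\xi(t)-Y_t\|_P^2\,dt,\qquad e_n=\|\xi(1)-Y_1\|_P^2 .
\]
For a non-deterministic process $e_n>0$.

The FPC predictor of \cite[Algorithm 1]{KKW} is
\[
\wh X_{n+h}=\sum_{l\le d}\big(\Pi_d\langle X_{n+h},\nu_l\rangle\big)\nu_l ,
\]
where $\Pi_d$ is the projection on the span of the scores $\langle X_k,\nu_l\rangle$, $1\le k\le n$, $l\le d$. Our object is its \emph{loss}
\[
\gamma_{d;n;h}=E\|X_{n+h}-\wh X_{n+h}\|^2-\sigma_{n,h}^2 .
\]
Let $V_d$ be the space of all $v\in L^2([-n,0])$ whose restriction to each day lies in the span of the shifted $\nu_1,\dots,\nu_d$. Put $\ell_d(Z)=\min_{v\in V_d}\|Z-\xi(v)\|_P^2$. The predictor arises by applying first $\Pi_d$ and then the projection on $\nu_1,\dots,\nu_d$, so Pythagoras' theorem gives
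\begin{equation}\label{split}
0\le\gamma_{d;n;h}-\int_{h-1}^h\ell_d(Y_t)\,dt\le\sum_{l>d}\la_l .
\end{equation}

We shall compare $\ell_d$ with the quadratic form
\begin{equation}\label{ridge}
L^I_\eps(Z)=\min_{v\in L^2(I)}\big\{\|Z-\xi(v)\|_P^2+\eps\|v\|^2\big\},\qquad Z\in\cH_I .
\end{equation}
This is the error in estimating $Z$ when $\xi$ is observed on $I$ in white noise of intensity $\eps$.

For $n=1$ the normalized scores $\zeta_l=\la_l^{-1/2}\langle X_1,\nu_l\rangle$ are an orthonormal basis of $\cH_{[-1,0]}$. Define $c_l\ge0$ by $c_l^2=\int_{h-1}^h(E[\xi(t)\zeta_l])^2dt$. Then
\begin{equation}\label{diag}
\int_{h-1}^h\ell_d(Y_t)\,dt=\sum_{l>d}c_l^2,\qquad
\int_{h-1}^hL_\eps^{[-1,0]}(Y_t)\,dt=\sum_l c_l^2\,\frac{\eps}{\eps+\la_l}.
\end{equation}

\section{Arbitrary stationary records}\label{s3}

In this section the spectral measure of $\xi$ is arbitrary. It may have atoms, zeros or poles. We write $\gamma_d=\gamma_{d;1;1}$.

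\begin{theorem}\label{universal}
Let $e_1>0$.

(i) Suppose that $\la_l=O(l^{-k})$ for every $k$, as is the case when $r\in C^\infty$. Then
\[
\liminf_{d\to\infty}\frac{\gamma_1+\dots+\gamma_d}{\log(1/\la_d)}\ge\frac{e_1}{\pi^2}.
\]

(ii) Suppose that $\la_{\lceil cl\rceil}/\la_l\to0$ for every $c>1$. Then the series \eqref{tau} converges and
\[
\liminf_{d\to\infty}\frac{\sum_{j\le d}j\gamma_j}{\sum_{j\le d}j\tau_j}\ge e_1 .
\]
\end{theorem}

The proof rests on two inequalities for the values $u_l=|\nu_l(1)|$ of the eigenfunctions at midnight. We normalize $\xi$ so that $\la_1=1$, and put
\[
x_l=\log(1/\la_l),\qquad N(x)=\max\big(1,\#\{l:x_l\le x\}\big),\qquad \chi(x)=\frac1{2\cosh(x/2)} .
\]
Note that $\int\chi=\pi$ and $\int\chi^2=1$.

\begin{lemma}\label{two}
We have
\begin{equation}\label{A}
\liminf_{x\to\infty}\ \sum_lc_lu_l\,\chi(x-x_l)\ge\sqrt{e_1}.
\end{equation}
Moreover, for every bounded non-increasing function $F$ on $\R$ with $F(\infty)=0$,
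\begin{equation}\label{B}
\sum_lu_l^2\,(F*\chi^2)(x_l)\le\int_0^\infty N(y)\,(F*\chi^2)(y)\,dy .
\end{equation}
\end{lemma}

\begin{proof}
Fix $\eps=e^{-x}$. For a bounded interval $I=[s_0,s_1]$ let $C_I$ be the covariance operator on $L^2(I)$, and let
\[
p_I(s,t)=r(s-t)-\big\langle r(\cdot-s),(C_I+\eps)^{-1}r(\cdot-t)\big\rangle_{L^2(I)}
\]
be the error covariance after noisy observation on $I$. It is continuous in all its arguments.

Suppose that an adjacent interval $J$ is added to $I$, and let $Q$ be the operator on $L^2(J)$ with kernel $p_I$. By the Schur complement formula, $p_I(s,t)$ decreases by $\langle p_I(s,\cdot),(Q+\eps)^{-1}p_I(\cdot,t)\rangle$, and $\det(1+C_I/\eps)$ is multiplied by $\det(1+Q/\eps)$. The trace of $Q$ is $O(|J|)$. Letting $|J|\to0$ gives the identities of \cite{Bell,Dun}:
\begin{gather*}
\partial_{s_1}p_I(t,t)=-\eps^{-1}p_I(t,s_1)^2,\qquad \partial_{s_0}p_I(t,t)=\eps^{-1}p_I(t,s_0)^2,\\
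\partial_{s_1}\log\det(1+C_I/\eps)=\eps^{-1}p_I(s_1,s_1).
\end{gather*}
Write $p=p_{[-n,0]}$. By stationarity, moving $t$ to the right is the same as moving $I$ to the left. Hence $\frac{d}{dt}p(t,t)=\eps^{-1}(p(t,0)^2-p(t,-n)^2)$. Since $p(1,1)\ge e_n$, integration yields
\begin{equation}\label{ricc}
e_n-p(0,0)\le\frac1\eps\int_0^1p(t,0)^2\,dt .
\end{equation}

Now let $n=1$. From $\xi(0)=\sum_l\sqrt{\la_l}\,\nu_l(1)\zeta_l$ we obtain
\begin{equation}\label{pexp}
p(t,0)=\sum_lE[\xi(t)\zeta_l]\,\sqrt{\la_l}\,\nu_l(1)\frac{\eps}{\eps+\la_l},\qquad
p(0,0)=\sum_l u_l^2\frac{\eps\la_l}{\eps+\la_l}.
\end{equation}
As $\sum_l\la_lu_l^2=r(0)$, we have $p(0,0)\to0$ for $\eps\to0$. Also $\sqrt{\eps\la_l}/(\eps+\la_l)=\chi(x-x_l)$. So \eqref{A} follows from \eqref{ricc} and Minkowski's inequality.

Next, $p_{[0,T]}(T,T)=p_{[-T,0]}(0,0)$ is non-increasing in $T$. Integrating the determinant identity over $0<T<1$ gives $p(0,0)\le\eps\sum_l\log(1+\la_l/\eps)$. With $S(y)=1/(1+e^{-y})$ this reads
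\[
\sum_lu_l^2\,S(x-x_l)\le\int_0^\infty N(y)\,S(x-y)\,dy .
\]
We integrate against the positive measure $-dF(x)$ and use $S'=\chi^2$ to get \eqref{B}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{universal}]
(i) The hypothesis says that $\log N(x)=o(x)$. Fix $\delta\in(0,1/8)$ and define
\[
N^*(x)=\sup_{y\ge x}N(y)e^{-\delta(y-x)},\qquad N_*(x)=\inf_{y\le x}N(y)e^{\delta(x-y)} .
\]
Then $1\le N_*\le N\le N^*$, and $\log N_*$ and $\log N^*$ are non-decreasing, $\delta$-Lipschitz and $o(x)$. Each of them has slope $\delta$ almost everywhere on the set where it differs from $\log N$. Therefore
\[
\mathcal E=\{x\in[0,x_d):N_*(x)=N^*(x)\}
\]
has measure $(1-o(1))x_d$.

Let $F(y)=e^{-\delta(y-x_d)^+}/N^*(y)$, and let $x\in\mathcal E$. We have $d\ge N(x)$ and $l\ge N(x_l-)\ge N(x)e^{-\delta|x-x_l|}$. We also have $F(x_l)\ge e^{-2\delta|x-x_l|}/N(x)$. Thus $\min(l,d)F(x_l)\ge e^{-3\delta|x-x_l|}$, and
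\[
\int_{\mathcal E}\chi(x-x_l)\,dx\le\pi_\delta\sqrt{\min(l,d)F(x_l)},\qquad
\pi_\delta=\int\chi(y)e^{3\delta|y|/2}dy .
\]
Since $\log F$ is $2\delta$-Lipschitz, $F*\chi^2=(1+O(\delta))F$. So \eqref{B} gives
\[
\sum_lu_l^2F(x_l)\le(1+O(\delta))\int_0^\infty NF\le(1+O(\delta))(x_d+1/\delta).
\]
Integrating \eqref{A} over $\mathcal E$ and applying the Cauchy--Schwarz inequality, we find
\[
(e_1-o(1))\,x_d^2\le\pi_\delta^2\,(1+O(\delta))(x_d+1/\delta)\sum_l\min(l,d)\,c_l^2 .
\]
By \eqref{split} and \eqref{diag} the last sum is at most $r(0)+\sum_{1\le j<d}\gamma_j$. As $\pi_\delta\to\pi$ for $\delta\to0$, (i) follows.

(ii) Now $N(x+1)/N(x)\to1$ and $N(x_l)\sim l$. In particular $N(y)/N(x)\le Ce^{|x-y|/10}$ for all $x,y$. For $\sigma>0$ put
\[
F(x)=\frac{e^{-\sigma x^+}}{\max(d,N(x))^2},\qquad q=NF,\qquad A=\int_0^\infty q(x)\,dx<\infty .
\]
Then $q^2\le\min(N/d,1)^2F$.

Fix $\delta\in(0,1)$. By dominated convergence there is an $x_*$ such that, for all $y\ge x_*$, all $d$ and all sufficiently small $\sigma$,
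\[
(q*\chi)(y)\le(1+\delta)\pi\,q(y),\qquad |(F*\chi^2)(y)-F(y)|\le\delta F(y).
\]
We enlarge $x_*$ so that the sum in \eqref{A} exceeds $(1-\delta)\sqrt{e_1}$ for $x\ge x_*$, and so that $N(x_l)\le(1+\delta)l$ for $x_l\ge x_*$. On $[0,x_*]$ the functions $q$, $q*\chi$ and $F*\chi^2$ are $O(d^{-2})$, uniformly in $\sigma$. Hence \eqref{B} gives
\[
\sum_{x_l\ge x_*}u_l^2F(x_l)\le\frac{1+\delta}{1-\delta}A+O(d^{-2}).
\]
Let $B_d=\sum_l\min(l/d,1)^2c_l^2$. We integrate \eqref{A} against $q$ over $[x_*,\infty)$ and apply the Cauchy--Schwarz inequality:
\[
(1-\delta)\sqrt{e_1}\,A\le O(d^{-2})+(1+\delta)^2\pi\sqrt{B_d}\,\Big(\frac{1+\delta}{1-\delta}A+O(d^{-2})\Big)^{1/2}.
\]
Since $B_d\le r(0)$, the integral $A$ stays bounded as $\sigma\downarrow0$. Its limit is
\[
A_d=\sum_l\min(l/d,1)^2\,\frac{x_{l+1}-x_l}{l},
\]
so \eqref{tau} converges. Moreover $d^2A_d\to\infty$, and letting $\delta\to0$ we conclude that $\liminf B_d/A_d\ge e_1/\pi^2$. Finally, summation by parts gives
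\[
d^2A_d=\pi^2\sum_{j=1}^d(2j-1)\tau_j,\qquad d^2B_d\le r(0)+\sum_{j=1}^{d-1}(2j+1)\gamma_j ,
\]
which proves (ii).
\end{proof}

Inequality \eqref{ricc} also shows why the earlier bounds do not apply to continuous records.

\begin{proposition}\label{unb}
If $e_n>0$, then the functional best linear predictor of $X_{n+1}$ is not of the form $\Psi(X_1,\dots,X_n)$ with a bounded operator $\Psi:H^n\to H$.
\end{proposition}

\begin{proof}
Suppose that it is. Let $(\la_l',\nu_l')$ be the eigenpairs of $C_{[-n,0]}$ with $\la_l'>0$. The expansion \eqref{pexp} for this interval shows that $p(0,0)\to0$ and that, on $[0,1]$,
\[
p(\cdot,0)=\Psi\sum_l\nu_l'(0)\frac{\eps\la_l'}{\eps+\la_l'}\,\nu_l' .
\]
So the right-hand side of \eqref{ricc} is at most
\[
\|\Psi\|^2\sum_l\la_l'\nu_l'(0)^2\frac{\eps\la_l'}{(\eps+\la_l')^2}.
\]
This tends to $0$ with $\eps$ by dominated convergence. Hence $e_n=0$.
\end{proof}

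\section{The exact loss of the FPC predictor}\label{s4}

We now consider regular spectral densities $f$, normalized by $r(t)=\frac1{2\pi}\int e^{i\om t}f(\om)\,d\om$.

\begin{assumption}\label{ass}
We have $f=e^{-\psi}$ with an even function $\psi\in C^\infty(\R)$ such that:

(a) $\om\psi'(\om)\to a\in(3,\infty]$ as $\om\to\infty$;

(b) $|\psi^{(j)}(\om)|\le C_j\langle\om\rangle^{1-j}w(|\om|)$ for all $j\ge1$, where $w$ is bounded and non-increasing with $\int_1^\infty w(\om)\,d\om/\om<\infty$.
\end{assumption}

The case $a=\infty$ is that of faster than polynomial decay. When $w$ is comparable to $\psi'$, the integral condition in (b) is Krein's condition $\int\psi(\om)\langle\om\rangle^{-2}d\om<\infty$, without which the process is deterministic.

Let $\sigma^2_{n,h}(\delta)$ be the optimal mean squared error for $X_{n+h}$ when $\xi$ is observed only on $[-n+\delta,-\delta]$.

\begin{theorem}\label{exact}
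Let Assumption~\ref{ass} hold and let $n,h\in\N$. Then the limit
\[
\kappa_{n,h}=\lim_{\delta\downarrow0}\frac{\sigma^2_{n,h}(\delta)-\sigma^2_{n,h}}{\delta}
\]
exists and is finite, and $\kappa_{n,1}\ge e_n>0$. As $d\to\infty$ the following hold.

(i) $\gamma_{d;1;h}/\tau_d\to\kappa_{1,h}$. Equivalently,
\[
E\|X_{1+h}-\wh X_{1+h}\|^2=\sigma^2_{1,h}(\tau_d)+o(\tau_d).
\]

(ii) $\gamma_{d;n;h}=O(\tau_d)$. If $a=\infty$, then $\limsup\gamma_{d;n;h}/\tau_d\le\kappa_{n,h}$.

(iii) Suppose that $\kappa_{n,h}>0$ and that $D(\om)=\om\psi'(\om)$ satisfies, for some $c,C>0$ and $\beta\in(0,1)$,
\begin{equation}\label{D}
c\le D(x\om)/D(\om)\le Cx^\beta\qquad\text{for all $x\ge1$ and all large $\om$}.
\end{equation}
Then $\liminf\gamma_{d;n;h}/\tau_d>0$.
\end{theorem}

The proof is given in Section~\ref{s44}, after some lemmas. Assumption~\ref{ass} is in force from now on. We write $\wh v(\om)=\int e^{i\om t}v(t)\,dt$, and we use two classical results.

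\emph{Ingham's theorem} \cite{Ing}. Let $W\ge0$, let $W(s)/s$ decrease to $0$, and let $\int_1^\infty W(s)s^{-2}ds<\infty$. Then every open interval supports a probability density $\phi$ with $|\wh\phi(s)|\le Ce^{-W(|s|)}$.

Unless stated otherwise we take $W(s)=2C_1\int_0^sw+\sqrt s$. By (b), the resulting $\phi$ satisfies
\begin{equation}\label{ing}
|\wh\phi(s)|\,e^{|\psi(\om+s)-\psi(\om)|}\le Ce^{-\sqrt{|s|}},\qquad \om,s\in\R .
\end{equation}

\emph{Karamata's theorem for Stieltjes transforms}, in its form at the origin \cite[Section 1.7]{BGT}. Let $\theta$ be regularly varying at $0$ with index $\rho\in[0,1)$. Let $\mu$ be a measure on $(0,\infty)$ with $\int(1+s)^{-1}\mu(ds)<\infty$, and let $c\ge0$. Then, as $\eps\downarrow0$,
\[
\frac{\mu((0,\eps])}{\theta(\eps)}\to c\quad\Longleftrightarrow\quad
\frac1{\theta(\eps)}\int\frac{\eps}{\eps+s}\,\mu(ds)\to c\,\frac{\pi\rho}{\sin\pi\rho},
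\]
where the last factor is $1$ for $\rho=0$.

\subsection{Eigenvalues and the logarithmic integral}

For small $s>0$ define $\Omega(s)>0$ by $f(\Omega(s))=s$, and put $\Omega_d=\Omega(\la_d)$ and $\rho=1/a$. Let
\[
\theta(s)=\frac1{2\pi}\int\frac{\log^+(s/f(\om))}{1+\om^2}\,d\om,\qquad
\Lambda(\eps)=\frac1{2\pi}\int\frac{\log(1+\eps/f(\om))}{1+\om^2}\,d\om .
\]

\begin{lemma}\label{eigen}
The function $\theta$ is regularly varying at $0$ with index $\rho$, and $\Lambda\sim\frac{\pi\rho}{\sin\pi\rho}\theta$ at $0$. Moreover,
\begin{equation}\label{tauint}
\Omega_d\sim\pi d,\qquad
\tau_d\sim\theta(\la_d)\sim\frac1\pi\int_{\Omega_d}^\infty\frac{\psi'(\om)}{\om}\,d\om,\qquad
\sum_{l>d}\la_l=o(\tau_d).
\end{equation}
\end{lemma}

\begin{proof}
By (a), $\Omega$ is regularly varying at $0$ with index $-\rho$. We have $\theta(0+)=0$ and
\begin{equation}\label{thetap}
s\theta'(s)=\frac1{2\pi}\int_{f<s}\frac{d\om}{1+\om^2}\sim\frac1{\pi\Omega(s)},
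\end{equation}
so $\theta$ is regularly varying with index $\rho$. By Fubini's theorem $\Lambda(\eps)=\int\frac\eps{\eps+s}\,d\theta(s)$. Karamata's theorem now gives the claim on $\Lambda$.

We next show that $\mathcal N(s)=\#\{l:\la_l>s\}\sim\Omega(s)/\pi$. Fix a small $\delta>0$, and recall that $\|\xi(v)\|_P^2=\frac1{2\pi}\int|\wh v|^2f$.

For large $\om_0$ there is a subspace of $L^2([-1,0])$ of dimension $(1-o(1))\om_0/\pi$ on which $[-\om_0,\om_0]$ carries at least the fraction $1-\delta$ of $\int|\wh v|^2$, see \cite{LW}. On this subspace
\[
\|\xi(v)\|_P^2\ge(1-\delta)f(\om_0)\|v\|^2>f((1+\delta)\om_0)\|v\|^2,\qquad v\neq0,
\]
by (a). This gives the lower bound for $\mathcal N$.

For the upper bound, let $J$ be an interval of length $1+\delta$ with $[-1,0]$ in its interior. Convolving an indicator function with an Ingham density, we obtain a function $\eta$ which is supported in $J$, equals $1$ on $[-1,0]$ and satisfies \eqref{ing}. Expand $v\in L^2([-1,0])$ in a Fourier series on $J$, with frequencies $\om_j=2\pi j/(1+\delta)$. Require the coefficients with $|\om_j|\le\om_0$ to vanish. These are at most $(1+\delta)\om_0/\pi+1$ real linear conditions. Since $v=\eta v$, we then have
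\[
\wh v(\om)=\sum_{|\om_j|>\om_0}\alpha_j\,\wh\eta(\om-\om_j),\qquad \sum_j|\alpha_j|^2\le\|v\|^2 ,
\]
and \eqref{ing} gives
\[
\sqrt{f(\om)}\,|\wh v(\om)|\le C\sqrt{f(\om_0)}\sum_{|\om_j|>\om_0}|\alpha_j|e^{-\sqrt{|\om-\om_j|}} .
\]
So the frequencies $|\om|\le(1-\delta)\om_0$ contribute $o(f(\om_0))\|v\|^2$ to $\|\xi(v)\|_P^2$. The other frequencies contribute at most $f((1-\delta)\om_0)\|v\|^2$. By (a), the total is at most $f((1-2\delta)\om_0)\|v\|^2$ for large $\om_0$. The min-max principle gives the upper bound for $\mathcal N$.

It follows that $\Omega_d\sim\pi d$. Since $\tau_d=\pi^{-2}\int_0^{\la_d}ds/(s\mathcal N(s))$, \eqref{thetap} gives $\tau_d\sim\theta(\la_d)$. The substitution $s=f(\om)$ gives the integral in \eqref{tauint}. Finally, (a) implies $\tau_d\ge c/d$ and $\la_d=O(d^{-3})$.
\end{proof}

\subsection{Innovations and cut-offs}

We recall the Wold--Krein representation \cite{DM}. The outer function
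\[
G(z)=\exp\Big(-\frac1{2\pi}\int\frac{z\,\psi(\om)}{z^2+\om^2}\,d\om\Big),\qquad \operatorname{Re}z>0,
\]
satisfies $|G(i\om)|^2=f(\om)$. It is the Laplace transform of a real function $g\in L^2(\R)$ whose support begins at $0$. Since $a>3$, $g$ lies in the Sobolev space $W^{1,2}(\R)$.

The rules $\xi(t)\mapsto g(t-\cdot)$ and $\xi(t)\mapsto g(\cdot-t)$ extend to unitary maps $Z\mapsto Z^+$ and $Z\mapsto Z^-$ from $\cH_\R$ onto $L^2(\R)$. We call $Z^+$ the \emph{forward kernel} and $Z^-$ the \emph{backward kernel} of $Z$. The first map takes $\cH_{(-\infty,c]}$ onto $L^2((-\infty,c])$, and the second takes $\cH_{[c,\infty)}$ onto $L^2([c,\infty))$. For $Z=\xi(v)$ the Fourier transforms of the kernels are $G(i\om)\wh v(\om)$ and $\overline{G(i\om)}\wh v(\om)$. Reversal of time interchanges the two kernels, so every statement on one of them has a mirror image.

Fix an Ingham density $\phi$ supported in $(-\frac18,\frac18)$, and let $\eta_c=\phi*1_{[c,\infty)}$. Define $M_c$ by $M_c\,\xi(v)=\xi(\eta_cv)$.

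\begin{lemma}\label{local}
(i) The kernels $Z^+$ and $Z^-$ are obtained from each other by convolution with distributions that agree with Schwartz functions outside any neighbourhood of $0$.

(ii) $M_c$ extends to a bounded operator on $\cH_\R$, and $M_c\xi(t)=\eta_c(t)\xi(t)$. On either kernel it acts as multiplication by $\eta_c$ plus a compact operator. For open intervals $J\Subset J'$,
\[
\|(M_cZ)^\pm\|_{W^{1,2}(J)}\le C\big(\|Z^\pm\|_{W^{1,2}(J')}+\|Z\|_P\big).
\]
\end{lemma}

\begin{proof}
Let $\Phi(\om)=\log G(i\om)$. This function is smooth. Its real part is $-\psi/2$, and the derivative of its imaginary part is a multiple of the Hilbert transform of $\psi'$. For $\om\ge1$ that transform is a multiple of
\[
\mathrm{p.v.}\int\frac{\psi'(\om x)}{1-x}\,dx .
\]
Applying $(\om\partial_\om)^j$ replaces $\psi'(s)$ by $(s\partial_s)^j\psi'(s)$. By (b), this function is $O(w(|s|))$ and its derivative is $O(w(|s|)/\langle s\rangle)$. Treating $|x-1|<\frac12$ separately, we bound each of these integrals by a multiple of
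\[
\int_0^2w(\om x)\,dx+w(\om/2)+\int_\om^\infty\frac{w(s)}s\,ds ,
\]
which tends to $0$. Hence
\begin{equation}\label{Phi}
\om^{j-1}\Phi^{(j)}(\om)\to0\qquad\text{as }|\om|\to\infty,\ \text{for all }j\ge1 .
\end{equation}

(i) The distributions are the oscillatory integrals
\[
\frac1{2\pi}\int\exp\big(-ix\om\pm2i\operatorname{Im}\Phi(\om)\big)\,d\om .
\]
Let $|x|\ge\delta$, and choose $\om_0$ such that $|\Phi'(\om)|\le\delta/4$ for $|\om|\ge\om_0$. A smooth cut-off to $|\om|\le2\om_0$ contributes a Schwartz function. In the remaining integral the derivative of the phase has modulus at least $|x|/2$. By \eqref{Phi}, each integration by parts gains a factor $(|x||\om|)^{-1}$. The same applies after differentiation in $x$.

(ii) On Fourier transforms of forward kernels, $M_c-\eta_c$ is the integral operator which sends frequency $\om$ to $\om+s$ with weight
\[
k(\om,s)=\frac{i}{2\pi}\,e^{ics}\,\wh\phi(s)\,\frac{e^{\Phi(\om+s)-\Phi(\om)}-1}{s}.
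\]
Write $\Phi(\om+s)-\Phi(\om)=s\int_0^1\Phi'(\om+us)\,du$. Then \eqref{ing} and \eqref{Phi} give, for all $j,m\ge0$,
\[
|\partial_\om^jk(\om,s)|\le C_{j,m}\langle\om\rangle^{-j}\langle s\rangle^{-m},\qquad
\sup_s\,\langle s\rangle^2|k(\om,s)|\to0\quad(|\om|\to\infty).
\]
The part of this operator with $|\om|\le\om_0$ is Hilbert--Schmidt. By the Schur test, the norm of the rest tends to $0$ as $\om_0\to\infty$. So the operator is compact. The first estimate also shows that its symbol $\int e^{-ixs}k(\om,s)\,ds$ belongs to the class $S^0_{1,0}$. Operators of this class are bounded on Sobolev spaces and have smooth kernels, rapidly decreasing, away from the diagonal \cite[Section 18.1]{Hor}. This gives the local estimate. The formula for $M_c\xi(t)$ follows by letting $v$ approach a point mass.
\end{proof}

\subsection{Small noise acts as a delay}

We first solve the problem \eqref{ridge} on a half-line.

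\begin{lemma}\label{half}
Let $I=(-\infty,0]$ and let $Z\in\cH_I$ with $Z^+\in W^{1,1}((-\infty,0))$. Then, as $\eps\downarrow0$,
\[
\frac{L^I_\eps(Z)}{\Lambda(\eps)}\to Z^+(0-)^2,\qquad\text{and}\qquad L^I_\eps(Z)\le C\Lambda(\eps)\|Z^+\|^2_{W^{1,1}} .
\]
\end{lemma}

\begin{proof}
Let $y=Z^+$. The function $u(z)=\int_{-\infty}^0e^{zs}y(s)\,ds$ belongs to the Hardy space of the right half-plane. Let $G_\eps$ be the outer function with $|G_\eps|^2=f+\eps$ on the imaginary axis, and let $K=G/G_\eps$. Then $|K|\le1$ and
\[
-\log K(z)=\frac1{2\pi}\int\frac{z\log(1+\eps/f(\om))}{z^2+\om^2}\,d\om .
\]
Thus $-\log K(1)=\Lambda(\eps)\to0$. Bounded frequency ranges contribute only $O(\eps)=o(\Lambda(\eps))$ to this integral, so $-\log K(2)\sim2\Lambda(\eps)$.

Multiplication by $G_\eps$ is invertible on the Hardy space. Substituting $q=G_\eps\wh v$ in \eqref{ridge}, we get
\[
L^I_\eps(Z)=\min_q\big\{\|u\|^2-2\operatorname{Re}\langle u,Kq\rangle+\|q\|^2\big\},
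\]
where $q$ ranges over the Hardy space.

For $y(s)=e^s$, the function $u(z)=1/(1+z)$ is the reproducing kernel at $1$. The minimum is then attained at $q=K(1)u$ and equals $\frac12(1-K(1)^2)\sim\Lambda(\eps)$.

For general $y$, the choice $q=u$ gives
\[
\frac{L^I_\eps(Z)}{\Lambda(\eps)}\le\int(1+\om^2)|u(i\om)|^2\mu_\eps(d\om),\qquad
\mu_\eps(d\om)=\frac{\operatorname{Re}(1-K(i\om))}{\pi\Lambda(\eps)(1+\om^2)}\,d\om .
\]
By Poisson's formula, the positive measure $\mu_\eps$ has mass $(1-K(1))/\Lambda(\eps)\le1$, and
\[
\int\frac{3\,\mu_\eps(d\om)}{4+\om^2}=\frac{(1-K(1))-\frac12(1-K(2))}{\Lambda(\eps)}\to0 .
\]
So the mass of $\mu_\eps$ escapes to infinity. Now
\[
(1+i\om)u(i\om)=y(0-)+\int_{-\infty}^0e^{i\om s}\big(y(s)-y'(s)\big)ds .
\]
This proves the stated bound. By the Riemann--Lebesgue lemma it also proves that $L_\eps^I(Z)=o(\Lambda(\eps))$ if $y(0-)=0$. Since $(L^I_\eps)^{1/2}$ is a seminorm, the limit follows on subtracting $y(0-)e^s$ from $y$.
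\end{proof}

We call $Z\in\cH_{[-n,0]}$ \emph{regular} if $Z^+\in W^{1,2}((-n+\delta,0))$ and $Z^-\in W^{1,2}((-n,-\delta))$ for every small $\delta>0$. In that case we put
\[
b_+(Z)=Z^+(0-),\qquad b_-(Z)=Z^-(-n+),\qquad b(Z)^2=b_+(Z)^2+b_-(Z)^2 .
\]
We abbreviate $L_\eps=L_\eps^{[-n,0]}$, and write $\Delta_\delta(Z)$ for the squared distance from $Z$ to $\cH_{[-n+\delta,-\delta]}$.

\begin{proposition}\label{window}
For regular $Z$,
\[
\lim_{\eps\downarrow0}\frac{L_\eps(Z)}{\Lambda(\eps)}=\lim_{\delta\downarrow0}\frac{\Delta_\delta(Z)}{\delta}=b(Z)^2 .
\]
Every $Y_t$ with $t\ge0$ is regular, and for $Z=Y_t$ both ratios are bounded uniformly in $t$.
\end{proposition}

\begin{proof}
Write $M=M_{-1/2}$ and $\eta=\eta_{-1/2}$.

\emph{Step 1: $Y_t$ is regular.} The residual $R=\xi(t)-Y_t$ is orthogonal to $\cH_{[-n,0]}$. Let $R_1=M^*R$ and $R_2=R-R_1$. Since $E[R_1\xi(s)]=\eta(s)E[R\xi(s)]$, we have $R_1\perp\cH_{(-\infty,0]}$ and $R_2\perp\cH_{[-n,\infty)}$. Thus $R_1^+$ is supported in $[0,\infty)$, and $R_2^-$ is supported in $(-\infty,-n]$. On $(-n,0)$ we therefore have
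\[
Y_t^+=g(t-\cdot)-R_2^+,\qquad Y_t^-=-R_1^- .
\]
By Lemma~\ref{local}(i), $R_2^+$ is smooth on $(-n,\infty)$ and $R_1^-$ is smooth on $(-\infty,0)$. The bounds involve only $\|R\|_P\le r(0)^{1/2}$. Since $g\in W^{1,2}(\R)$, $Y_t$ is regular, with norms bounded uniformly in $t$.

\emph{Step 2: separating the ends.} For regular $Z$ let
\[
Z_1=MZ\in\cH_{[-5/8,\,0]},\qquad Z_2=Z-Z_1\in\cH_{[-n,\,-3/8]} .
\]
Then $Z_2^+$ vanishes on $(-\frac38,\infty)$ and $Z_1^-$ vanishes on $(-\infty,-\frac58)$. Together with Lemma~\ref{local}(ii), this shows that $Z_1$ and $Z_2$ are regular, with boundary values $(b_+(Z),0)$ and $(0,b_-(Z))$. By Lemma~\ref{local}(i), $Z_1^+$ is smooth and rapidly decreasing on $(-\infty,-\frac34]$. Hence $Z_1^+\in W^{1,1}((-\infty,0))$, and in the same way $Z_2^-\in W^{1,1}((-n,\infty))$. For $Z=Y_t$ these norms are bounded uniformly in $t$.

\emph{Step 3: localization.} Let $I$ be any interval, and let $Z\in\cH_I$ with $L_\eps^I(Z)=O(\Lambda(\eps))$. Let $v$ be the minimizer in \eqref{ridge} and $R=Z-\xi(v)\in\cH_I$. The normal equations give
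\[
E[R\,\xi(v')]=\eps\langle v,v'\rangle=O\big(\sqrt{\eps\Lambda(\eps)}\big),\qquad v'\in L^2(I).
\]
So $R/\sqrt{\Lambda(\eps)}$ is bounded and tends weakly to $0$. Compact operators map it to a null sequence. Since $\eta_c^2+(1-\eta_c)^2\le1$, Lemma~\ref{local}(ii) yields
\begin{equation}\label{ims}
\begin{split}
&\big\{\|M_cR\|_P^2+\eps\|\eta_cv\|^2\big\}+\big\{\|R-M_cR\|_P^2+\eps\|(1-\eta_c)v\|^2\big\}\\
&\hspace{5cm}\le L_\eps^I(Z)+o(\Lambda(\eps)).
\end{split}
\end{equation}

\emph{Step 4: upper bounds.} Apply Step 3 to $Z_1$ with $I=(-\infty,0]$ and $c=-\frac34$. Then $M_cZ_1=Z_1$, and $\eta_cv$ is supported in $[-n,0]$. So the first bracket in \eqref{ims} is at least $L_\eps(Z_1)$, and Lemma~\ref{half} gives
\[
L_\eps(Z_1)\le\big(b_+(Z)^2+o(1)\big)\Lambda(\eps).
\]
The same choice shows that $L_\eps(Z_1)\le\|M_c\|^2L_\eps^I(Z_1)$. The mirror argument, with $I=[-n,\infty)$ and the cut-off $1-\eta_{-1/4}$, gives $L_\eps(Z_2)\le(b_-(Z)^2+o(1))\Lambda(\eps)$ and the analogous crude bound. In particular $L_\eps(Z)=O(\Lambda(\eps))$, uniformly for $Z=Y_t$.

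\emph{Step 5: the limit.} Apply Step 3 to $Z$ with $I=[-n,0]$ and $c=-\frac12$. The two brackets are at least $L_\eps^{(-\infty,0]}(Z_1)$ and $L_\eps^{[-n,\infty)}(Z_2)$. So Lemma~\ref{half} gives
\[
L_\eps(Z)\ge\big(b(Z)^2-o(1)\big)\Lambda(\eps)
\]
for every regular $Z$. We use this also for $Z_1-Z_2$. Then Step 4 and the parallelogram law give the reverse inequality:
\[
L_\eps(Z)=2L_\eps(Z_1)+2L_\eps(Z_2)-L_\eps(Z_1-Z_2)\le\big(b(Z)^2+o(1)\big)\Lambda(\eps).
\]

\emph{Step 6: shortening the window.} The squared distance from $Z_1$ to $\cH_{(-\infty,-\delta]}$ is $\int_{-\delta}^0|Z_1^+|^2$. This equals $(b_+(Z)^2+o(1))\delta$ and is at most $C\delta\|Z_1^+\|^2_{W^{1,1}}$, which replaces Lemma~\ref{half}. In Step 3 let $R$ be the residual of the projection on the shortened interval. It lies in $\cH_I$ and is orthogonal to subspaces which increase to a dense subspace of $\cH_I$. So $R/\sqrt\delta$ tends weakly to $0$ whenever it is bounded. Steps 3 to 5 now apply without the terms containing $\eps$, and with $\delta$ in place of $\Lambda(\eps)$.
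\end{proof}

\subsection{From noise to truncation}\label{s44}

For $n\ge2$ the scores of adjacent days can nearly cancel each other. The next lemma limits this effect.

\begin{lemma}\label{glue}
Under \eqref{D} there is a constant $B>1$ such that, for all large $d$,
\[
\|\xi(v)\|_P^2\ge f(B\Omega_d)\|v\|^2,\qquad v\in V_d .
\]
\end{lemma}

\begin{proof}
Write $\Omega=\Omega_d$ and $D_0=D(\Omega)\ge3$. Integrating \eqref{D}, we get constants $c_0,C_0>0$ with
\begin{equation}\label{growth}
\begin{aligned}
\psi(\Omega)-\psi(x\Omega)&\le C_0D_0\log(1/x), &&0<x\le1,\\
c_0D_0\log x\le\psi(x\Omega)-\psi(\Omega)&\le C_0D_0x^\beta, &&x\ge1 .
\end{aligned}
\end{equation}
Let $m=\lceil C_0D_0\rceil$. Expanding $((1-z)+z)^{2m}$ gives an identity
\[
1=(1-z)^mA_1(z)+z^mA_2(z),
\]
with polynomials $A_1,A_2$ of degree at most $m$ that are bounded by $8^m$ for $|z|\le1$.

Fix $\beta'\in(\beta,1)$. By Ingham's theorem there is a probability density $\varphi$ on $[0,1]$ with $|\wh\varphi(s)|\le Ce^{-|s|^{\beta'}}$. For a constant $\alpha>0$ to be chosen, let
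\[
Tv(t)=\int v(t+\alpha u/\Omega)\varphi(u)\,du,\qquad U=T^mA_2(T).
\]
The value $Uv(t)$ depends only on $v$ restricted to $[t,t+2m\alpha/\Omega]$. The length of this interval is $O(\psi'(\Omega))$ and tends to $0$.

Let $v\in V_d$. We may assume that the first halves of the days carry at least half of $\|v\|^2$; otherwise we replace $\alpha u$ by $-\alpha u$ and use the second halves. Let $v_k$ be the restriction of $v$ to day $k$. On that day $v_k=r*v_k'$, where $v_k'$ is supported on the day and $\|v_k'\|\le\|v_k\|/\la_d$. So on the first half of day $k$ we have $v-Uv=(1-T)^mA_1(T)(r*v_k')$. The norm of this function is at most
\[
\|v_k\|\,\sup_{x>0}\Big\{8^m\min(2,\alpha x)^m\,\frac{f(x\Omega)}{f(\Omega)}\Big\}.
\]
Fix $B_0>1$. By \eqref{growth}, the expression in braces is at most $(8\alpha B_0)^m$ for $x\le B_0$, and at most $16^mB_0^{-c_0D_0}$ for $x>B_0$. We choose first $B_0$ large and then $\alpha$ small, both independently of $d$, so that the supremum is at most $\frac14$. Then
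\[
\|Uv\|\ge(2^{-1/2}-\tfrac14)\|v\|\ge\tfrac13\|v\| .
\]
On the other hand, \eqref{growth} and $\beta'>\beta$ give
\[
\|Uv\|^2\le\|\xi(v)\|_P^2\,\sup_{x>0}\frac{64^m|\wh\varphi(\alpha x)|^{2m}}{f(x\Omega)}
\le\|\xi(v)\|_P^2\,\frac{e^{CD_0}}{f(\Omega)} .
\]
By \eqref{growth} again, $\frac19e^{-CD_0}f(\Omega)\ge f(B\Omega)$ if $B$ is large enough.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{exact}]
We have $\sigma^2_{n,h}(\delta)-\sigma^2_{n,h}=\int_{h-1}^h\Delta_\delta(Y_t)\,dt$. Proposition~\ref{window} and dominated convergence give
\begin{equation}\label{key}
\kappa_{n,h}=\int_{h-1}^hb(Y_t)^2\,dt=\lim_{\eps\downarrow0}\frac1{\Lambda(\eps)}\int_{h-1}^hL_\eps(Y_t)\,dt<\infty .
\end{equation}
Let $e(t)=\|\xi(t)-Y_t\|_P^2$, a continuous function with $e(0)=0$. The interval $[-n+\delta,-\delta]$ is contained in $[-n-\delta,-\delta]$. By stationarity,
\[
\sigma^2_{n,1}(\delta)-\sigma^2_{n,1}\ge\int_0^1\big(e(t+\delta)-e(t)\big)dt=\delta e_n+o(\delta).
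\]
Hence $\kappa_{n,1}\ge e_n\ge\int_0^1g^2>0$.

By \eqref{split} and \eqref{tauint}, it remains to prove (i) to (iii) with $\int_{h-1}^h\ell_d(Y_t)\,dt$ in place of $\gamma_{d;n;h}$.

(i) Let $\mu$ be the measure with mass $c_l^2$ at $\la_l$. By \eqref{diag}, \eqref{key}, Lemma~\ref{eigen} and Karamata's theorem, $\mu((0,s])/\theta(s)\to\kappa_{1,h}$ as $s\downarrow0$. The sum $\sum_{l>d}c_l^2$ lies between $\mu((0,\la_d))$ and $\mu((0,\la_d])$. Since $\theta$ is continuous and $\theta(\la_d)\sim\tau_d$, (i) follows.

(ii) Let $v$ be the minimizer for $L_\eps(Z)$, and let $v_0$ be its orthogonal projection on $V_d$. Summing over the days gives $\|\xi(v-v_0)\|_P\le\sqrt{n\la_d}\,\|v\|$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{comp}
\ell_d(Z)\le\|Z-\xi(v_0)\|_P^2\le(1+n\la_d/\eps)L_\eps(Z),\qquad \eps\|v_0\|^2\le L_\eps(Z).
\end{equation}
The choice $\eps=\la_d$ and \eqref{key} give the bound $O(\tau_d)$. If $a=\infty$, then $\Lambda$ is slowly varying and $\Lambda(\la_d/\delta)\sim\tau_d$ for every fixed $\delta>0$. We take $\eps=\la_d/\delta$ and then let $\delta\to0$.

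(iii) Let $\eps_d=f(B\Omega_d)\le\la_d$, with $B$ from Lemma~\ref{glue}. Under \eqref{D} we have $\int_\om^\infty\psi'(s)\,ds/s\asymp D(\om)/\om$. By \eqref{thetap} and Lemma~\ref{eigen}, this implies
\[
\Lambda(\eps_d)\asymp\Lambda(\la_d)\asymp\tau_d .
\]
Let $v_*\in V_d$ attain $\ell_d(Z)$, and take $v_0$ from \eqref{comp} with $\eps=\la_d$. Lemma~\ref{glue} and \eqref{comp} give
\[
\eps_d\|v_*\|^2\le2\la_d\|v_0\|^2+2\|\xi(v_*-v_0)\|_P^2\le(10+8n)L_{\la_d}(Z).
\]
Inserting $v_*$ in \eqref{ridge}, we obtain for every $\delta>0$
\[
\ell_d(Z)\ge L_{\delta\eps_d}(Z)-\delta(10+8n)L_{\la_d}(Z).
\]
We put $Z=Y_t$ and integrate over $t$. By \eqref{key} and $\Lambda(\delta\eps_d)\sim\delta^\rho\Lambda(\eps_d)$,
\[
\liminf_{d\to\infty}\frac1{\tau_d}\int_{h-1}^h\ell_d(Y_t)\,dt\ge\kappa_{n,h}\,(c\,\delta^\rho-C\delta),
\]
where $c,C>0$ do not depend on $\delta$. Since $\rho<1$, this is positive for small $\delta$.
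\end{proof}

\section{Examples and the choice of $d$}\label{s5}

The following densities satisfy Assumption~\ref{ass}, and their $\tau_d$ is read off from \eqref{tauint}.

\begin{center}
\renewcommand{\arraystretch}{1.7}
\begin{tabular}{lll}
\hline
$\psi(\om)=-\log f(\om)$ & $\log(1/\la_d)\sim$ & $\tau_d\sim$\\ \hline
$a\log\langle\om\rangle$, \ $a>3$ & $a\log d$ & $a/(\pi^2d)$\\
$(\log\langle\om\rangle)^2$ & $(\log d)^2$ & $2\log d/(\pi^2d)$\\
$\langle\om\rangle^\beta$, \ $0<\beta<1$ & $(\pi d)^\beta$ & $\frac{\beta}{\pi(1-\beta)}(\pi d)^{\beta-1}$\\
$\langle\om\rangle/\log^{1+\alpha}(1+\langle\om\rangle)$, \ $\alpha>0$ & $\pi d/(\log d)^{1+\alpha}$ & $\frac1{\pi\alpha}(\log d)^{-\alpha}$\\ \hline
\end{tabular}
\end{center}

From one row to the next the eigenvalues decay faster and the predictor converges more slowly. The first three rows satisfy \eqref{D}, so that $\gamma_{d;n;1}\asymp\tau_d$ for every $n$. In the third row, with $\mathrm{CPV}(d)=\sum_{l\le d}\la_l/\sum_l\la_l$, this reads
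\[
\gamma_{d;n;1}\asymp\Big(\log\frac1{1-\mathrm{CPV}(d)}\Big)^{-(1-\beta)/\beta}.
\]
The loss is only logarithmically small in the unexplained variance. A CPV close to one therefore gives little assurance about prediction.

\begin{example}[Arbitrarily slow convergence]
Let $(a_j)_{j\ge0}$ be positive and summable with $\frac34\le a_{j+1}/a_j\le1$, and let
\[
\psi(\om)=\sum_ja_j2^j\log(1+4^{-j}\om^2).
\]
For $2^J\le\om<2^{J+1}$, termwise differentiation gives $\psi'(\om)\asymp a_J$ and $|\psi^{(k)}(\om)|\le C_k\om^{1-k}a_J$. So Assumption~\ref{ass} holds with $a=\infty$, and $\la_d\le e^{-\sqrt d}$ for large $d$. By Theorem~\ref{exact},
\[
\gamma_{d;1;1}\asymp\sum_{j\ge\log_2d}a_j .
\]
These tails can be made to exceed any given null sequence. To see this, take the differences $a_j'$ of a convex decreasing null majorant and put $a_j=\max_{i\le j}a_i'(3/4)^{j-i}$.
\end{example}

\begin{remark}[A daily volatility profile]
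Traffic curves have a variance that changes over the day. Let $X_k(t)=\varrho(t)\xi(k-1+t)$, where $\varrho$ is measurable and bounded away from $0$ and $\infty$, and let $a=\infty$. The eigenvalues of $C_X$ and the effective noise level in \eqref{ridge} change only by bounded factors. As $\Lambda$ and $\mathcal N$ are slowly varying, the proof of Theorem~\ref{exact}(i) gives
\[
\gamma_{d;1;1}\sim\tau_d\int_0^1\varrho(t)^2\,b(Y_t)^2\,dt .
\]
\end{remark}

\begin{remark}[Two more regressors remove the leading term]
By Step 2 in the proof of Proposition~\ref{window}, there are two regular variables $Z_1,Z_2$, not depending on $t$ or $d$, such that $Y_t-b_+(Y_t)Z_1-b_-(Y_t)Z_2$ has both boundary values zero. If $Z_1$ and $Z_2$ are added to the scores, then \eqref{comp} and Proposition~\ref{window} show that the loss is $o(\tau_d)$, for every $n$ and $h$. The two variables are determined by the last and the first observed day, respectively.
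\end{remark}

\section{Conclusions}

For curves cut from a stationary continuous record, the loss of the FPC predictor is governed by the logarithmic sum \eqref{tau} and not by the unexplained variance. For regular spectral densities and one observed day, truncation at $d$ components is asymptotically equivalent to discarding a time span $\tau_d$ at each end of the day. For arbitrary spectral measures with rapidly varying eigenvalues, the same sum bounds the loss from below in the Ces\`aro sense.

Some questions remain open. For $n\ge2$ we have the upper bound, and under \eqref{D} the order of the loss, but not the limit of $\gamma_{d;n;h}/\tau_d$. Theorem~\ref{universal} is proved only for $n=1$. Finally, all results concern the loss from dimension reduction with known covariances, and we have not studied estimated eigenfunctions.

\begin{thebibliography}{99}\small
\bibitem{ACKM} D. Afterman, P. Chigansky, M. Kleptsyna and D. Marushkevych. Linear filtering with fractional noises: large time and small noise asymptotics. arXiv:1911.10062.
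\bibitem{ANH} A. Aue, D. D. Norinho and S. H\"ormann. On the prediction of stationary functional time series. \emph{J. Amer. Statist. Assoc.} 110 (2015), 378--392.
\bibitem{Bell} R. Bellman. Functional equations in the theory of dynamic programming VII. A partial differential equation for the Fredholm resolvent. \emph{Proc. Amer. Math. Soc.} 8 (1957), 435--440.
\bibitem{BGT} N. H. Bingham, C. M. Goldie and J. L. Teugels. \emph{Regular Variation}. Cambridge University Press, 1987.
\bibitem{Bosq00} D. Bosq. \emph{Linear Processes in Function Spaces}. Springer, 2000.
\bibitem{Bosq14} D. Bosq. Computing the best linear predictor in a Hilbert space. Applications to general ARMAH processes. \emph{J. Multivariate Anal.} 124 (2014), 436--450.
\bibitem{CK} P. Chigansky and M. Kleptsyna. Exact asymptotics in eigenproblems for fractional Brownian covariance operators. arXiv:1601.05715.
\bibitem{CFKS} H. L. Cycon, R. G. Froese, W. Kirsch and B. Simon. \emph{Schr\"odinger Operators}. Springer, 1987.
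\bibitem{Dun} T. E. Duncan. On the calculation of mutual information. \emph{SIAM J. Appl. Math.} 19 (1970), 215--220.
\bibitem{DM} H. Dym and H. P. McKean. \emph{Gaussian Processes, Function Theory, and the Inverse Spectral Problem}. Academic Press, 1976.
\bibitem{Hor} L. H\"ormander. \emph{The Analysis of Linear Partial Differential Operators III}. Springer, 1985.
\bibitem{HKH} S. H\"ormann, \L. Kidzi\'nski and M. Hallin. Dynamic functional principal components. \emph{J. R. Stat. Soc. Ser. B} 77 (2015), 319--348.
\bibitem{Ing} A. E. Ingham. A note on Fourier transforms. \emph{J. London Math. Soc.} 9 (1934), 29--32.
\bibitem{KO} V. Kargin and A. Onatski. Curve forecasting by functional autoregression. \emph{J. Multivariate Anal.} 99 (2008), 2508--2526.
\bibitem{KK} J. Klepsch and C. Kl\"uppelberg. An Innovations Algorithm for the prediction of functional linear processes. arXiv:1607.05874.
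\bibitem{KKW} J. Klepsch, C. Kl\"uppelberg and T. Wei. Prediction of functional ARMA processes with an application to traffic data. arXiv:1603.02049.
\bibitem{LW} H. J. Landau and H. Widom. Eigenvalue distribution of time and frequency limiting. \emph{J. Math. Anal. Appl.} 77 (1980), 469--481.
\bibitem{MR} A. Mas and A. Roche. Minimax prediction in the functional autoregressive model. arXiv:2607.04823.
\bibitem{Seo} W.-K. Seo. Optimal linear prediction with functional observations: why you can use a simple post-dimension reduction estimator. arXiv:2401.06326.
\bibitem{Wid} H. Widom. Asymptotic behavior of the eigenvalues of certain integral equations II. \emph{Arch. Rational Mech. Anal.} 17 (1964), 215--229.
\bibitem{YJ} M. C. Yovits and J. L. Jackson. Linear filter optimization with game theory considerations. \emph{IRE National Convention Record}, Part 4 (1955), 193--199.
\end{thebibliography}

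\end{document}
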